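# A sharp threshold for mesh independence of τ-preconditioned GMRES for variable-coefficient Riesz fractional diffusion equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the quasi-compact difference scheme for $d$-dimensional Riesz space fractional diffusion equations with orders in $(1,2)$, positive diffusion constants, and a coefficient between two positive bounds. GMRES is known to converge at a mesh-independent rate when the τ-preconditioner $P$ is split evenly around the coefficient matrix $A$. We determine which splittings $P^{\sigma-1}AP^{-\sigma}$, $0\le\sigma\le1$, have this property. Let $\alpha$ be the largest order and let $\eta\asymp\Delta t/h^{\alpha}$ be the mesh ratio. The worst-case relative residual decays linearly, uniformly in $h$ and $\Delta t$, if and only if $|\sigma-\frac12|<\frac1{2\alpha}$. Strictly beyond this threshold, and in particular for left and right preconditioning, the worst-case iteration count is $\Theta(\log\eta)$ as $\eta\to\infty$, for every fixed tolerance in $(0,1)$. For a fixed time step, the true residual stalls for order $\log(1/h)$ steps whenever the initial residual samples a fixed continuous, nonnegative, nonzero function. Finally, a boundary correction restores a mesh-independent rate for both one-sided methods at the same asymptotic cost per step.

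**Key words.** GMRES, τ-preconditioner, Riesz derivative, one-sided preconditioning, stagnation, Toeplitz matrix

**AMS subject classifications.** 65F08, 65F10, 15B05, 35R11

## 1. Introduction

Space fractional equations describe anomalous transport, such as the spreading of an adsorbing solute in a porous medium. We consider the Riesz space fractional diffusion equation
$$
e(\boldsymbol x,t)\,\partial_tu=\sum_{i=1}^d\kappa_i\,\partial_{x_i}^{\alpha_i}u+f(\boldsymbol x,t),\qquad(\boldsymbol x,t)\in\Omega\times(0,T],\tag{1.1}
$$
on a box $\Omega\subset\mathbb R^d$, with zero boundary values and a given initial value. Here $\partial_{x_i}^{\alpha_i}$ is the Riesz derivative of order $\alpha_i\in(1,2)$, $\kappa_i>0$, and $e$ lies between two positive constants. Implicit schemes for (1.1) lead to dense systems $A\mathbf u=\mathbf b$, which are usually solved by preconditioned Krylov methods.

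The τ algebra of Bini and Capovani [2] supplies effective preconditioners for these systems. Noutsos, Serra-Capizzano and Vassalos [19] studied it for symbols with zeros of noninteger order. Huang, Lin, Ng and Sun [12] proved that the preconditioned Riesz matrices have their spectrum in $(1/2,3/2)$. She, Zhang, Gu and Serra-Capizzano [22] treated the nonsymmetric quasi-compact scheme for (1.1). They constructed a τ matrix $P$ for which GMRES applied to $P^{-1/2}AP^{-1/2}$ has a mesh-independent rate.

In computations the cheaper one-sided matrix $P^{-1}A$ is preferred. It is analyzed in [22], and for related systems in [13, Lemma 3.4], by bounding its $k$th residual by a constant times the $k$th two-sided residual. This comparison does not control the *relative* residual used in the stopping test, because the two initial residuals need not be comparable. Nor does it control the true residual $\mathbf b-A\mathbf u_k$. We therefore ask how unevenly $P$ may be split before mesh independence is lost.

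Differences between Euclidean and energy norms have been studied in other settings. Faber, Manteuffel and Parter [8] distinguished norm equivalence from spectral equivalence. Manteuffel and Parter [15] showed that, for second order elliptic operators, norm equivalence depends on the boundary conditions. Sarkis and Szyld [21], and recently Nguyen, Cools and Le [18], derived Euclidean GMRES bounds from weighted ones at the price of a mesh-dependent factor. Such bounds allow logarithmically many extra iterations, but do not show that they occur. Matalon and Spillane [17] constructed systems on which left and right preconditioning have prescribed convergence curves. We know of no corresponding lower bound for the τ-preconditioned systems arising from (1.1).

Let $N$ be the number of interior grid points per direction, $\alpha=\max_i\alpha_i$, $\eta\asymp\Delta t\,N^\alpha$, and $M_\sigma=P^{\sigma-1}AP^{-\sigma}$ for $0\le\sigma\le1$. Our contributions, which require no smoothness of $e$, are as follows.

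1. GMRES for $M_\sigma$ has a worst-case linear rate uniform in $N$ and $\Delta t$ exactly when $|\sigma-\frac12|<\frac1{2\alpha}$ (Theorems 3.5 and 4.3).
2. If $|\sigma-\frac12|>\frac1{2\alpha}$ and $\eta\to\infty$, the worst-case relative residual remains $1-o(1)$ for $c\log\eta$ steps, and this order is sharp. This covers both one-sided methods, also when $P$ is replaced by any spectrally equivalent τ matrix (Corollary 4.4).
3. For fixed $\Delta t$, every Krylov method preconditioned by $P$ needs at least $c\log N$ steps to bring the true residual below an explicit level. This level is positive for fixed continuous, nonnegative, nonzero data (Theorem 4.6 and Corollary 4.7).
4. A boundary correction gives mesh-independent left and right preconditioned GMRES at $\mathcal O(N^d\log N)$ operations per step (Theorem 5.2).

The obstruction comes from the boundary. Solutions of the Riesz problem typically behave like $\mathrm{dist}^{\alpha/2}$ [20], while the spectral fractional Laplacian, which the τ matrix imitates, has a different domain [10]. Our test vector for the true residual is a discrete version of the large $\alpha$-harmonic functions studied in [1]. These continuous results motivate the proofs but are not used in them.

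Section 2 describes the discrete systems. Section 3 proves convergence below the threshold, and Section 4 proves the lower bounds. Section 5 constructs the corrected preconditioner, and Section 6 concludes.

## 2. Discrete systems in the multi-dimensional case

Take $N\ge3$ interior points in each direction, with mesh widths $h_i$, and let $0<\Delta t\le T$. Number the directions so that $\alpha=\alpha_1=\max_i\alpha_i$, and put
$$
\eta_i=\frac{\kappa_i\Delta t}{2h_i^{\alpha_i}},\qquad \eta=\eta_1,\qquad t_*=\frac1{2\alpha}.
$$
We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the Löwner order, and $\le$ for the entrywise order. The positive constants $c,C$, and those implied by $\asymp$, may depend on $d,\alpha_i,\kappa_i,\Omega,T$, the bounds for $e$, and fixed exponents such as $\sigma$. Unless stated otherwise, they do not depend on $N$, $\Delta t$ or the time level.

The fractional centered difference weights $s_k=s_{-k}$ of order $\alpha$ [7] are the Fourier coefficients of $g(\theta)=|2\sin(\theta/2)|^\alpha$. With $a=\alpha/2$,
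$$
s_k=-\frac{\sin\pi a}{\pi}\int_0^1r^{k-1-a}(1-r)^\alpha\,dr,\qquad k\ge1.\tag{2.1}
$$
Thus $s_k<0$ for $k\geq1$, $|s_k|$ decreases, and $|s_k|\asymp k^{-1-\alpha}$. Let $S=[s_{i-j}]_{i,j=1}^N$. Its natural τ matrix is $\tau=S+K$, where
$$
K_{ij}=\begin{cases}|s_m|,&m:=\min\{i+j,\,2N+2-i-j\}\le N-1,\\0,&\text{otherwise.}\end{cases}\tag{2.2}
$$
The matrix $\tau$ is diagonalized by $F=\sqrt{2/(N+1)}\,[\sin j\theta_l]_{j,l=1}^N$, where $\theta_l=\pi l/(N+1)$. Its eigenvalues are $g_N(\theta_l)$, with $g_N(\theta)=\sum_{|k|<N}s_k\cos k\theta$. By [12],
$$
\tfrac12\tau\preceq S\preceq\tfrac32\tau.\tag{2.3}
$$

Let $S_i,\tau_i,K_i$ denote these matrices for the order $\alpha_i$, acting in direction $i$. Kronecker products with identities are suppressed. Put
$$
D=\operatorname{tridiag}(-1,2,-1),\qquad B_i=I-\tfrac{\alpha_i}{24}D_i,\qquad B=\textstyle\prod_iB_i,
$$
so that $\frac23I\preceq B_i\preceq I$. At each time level, the Crank–Nicolson quasi-compact scheme and the preconditioner of [22] have the matrices
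$$
A=E+\sum_{i=1}^d\eta_iB_i^{-1}S_i,\qquad P=\bar eI+\sum_{i=1}^d\eta_iB_i^{-1}\tau_i.\tag{2.4}
$$
Here $E$ is the diagonal matrix of grid values of $e$. The numbers $\check e,\hat e$ are the smallest and largest such values over all time levels, and $\bar e=(\check e+\hat e)/2$.

The matrices $P,B_i,\tau_i$ commute. As shown in [22], (2.3) and $\operatorname{cond}(B_i)\le3/2$ give
$$
|\mathbf v^*(A-P)\mathbf v|\le q\,\mathbf v^*P\mathbf v\quad(\mathbf v\in\mathbb C^{N^d}),\qquad q=\max\Big\{\frac{\hat e-\check e}{\hat e+\check e},\frac{\sqrt6}4\Big\}<1.\tag{2.5}
$$

The matrices
$$
M_\sigma=P^{\sigma-1}AP^{-\sigma},\qquad0\le\sigma\le1,
$$
describe left ($\sigma=0$), two-sided ($\sigma=\frac12$) and right ($\sigma=1$) preconditioning. They all have the same spectrum. Let $\mathcal P_k$ be the set of polynomials of degree at most $k$ with $p(0)=1$. The worst-case relative residual of GMRES is
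$$
\rho_k(M)=\max_{\mathbf r_0\text{ real},\ \|\mathbf r_0\|=1}\ \min_{p\in\mathcal P_k}\|p(M)\mathbf r_0\|.
$$

**Remark 2.1.** Sections 3 and 4 also cover two variants, separately or together, with the same proofs. One is the second order scheme, in which $B_i=I$. The other is the steady problem, in which $E=0$, $\bar e=0$ and $\Delta t=T$. In that case (2.5) holds with $q=\sqrt6/4$.

## 3. Mesh-independent convergence below the threshold

We begin with three one-dimensional lemmas, valid for any order $\alpha\in(1,2)$. Put $\delta_j=\min\{j,N+1-j\}$ and $X=\operatorname{diag}(\delta_j)$, and let $\mathbf e_j$ be the coordinate vectors.

Recall that a Stieltjes matrix is symmetric positive definite with nonpositive off-diagonal entries. Its inverse is nonnegative. If $Y\le Y'$ are both Stieltjes, then $Y'^{-1}\le Y^{-1}$. In particular, the inverse of a principal submatrix is at most the corresponding block of the inverse.

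**Lemma 3.1.**

(a) *We have $g(\theta_l)/2\le g_N(\theta_l)\le C\theta_l^\alpha$. Hence $g_N(\theta_l)\asymp\theta_l^\alpha$ and $\lambda_{\min}(S)\asymp N^{-\alpha}$.*

(b) *We have $0\le K_{ij}\le C(\delta_i+\delta_j)^{-1-\alpha}$, and $S_\vartheta:=\tau-\vartheta K$ is Stieltjes for $0\le\vartheta\le1$.*

(c) *We have $\|S^{-1}\mathbf e_1\|\asymp N^{a-1/2}$ and*
$$
c\,\frac{(\delta_i\delta_j)^a}{N}\le(S^{-1})_{ij}\le C\,\frac{(\delta_i\delta_j)^a}{\max\{\delta_i,\delta_j\}}.\tag{3.1}
$$

(d) *The positive unit eigenvector $\boldsymbol\psi$ of $S$ for $\lambda_{\min}(S)$ has entries $\psi(j)\asymp N^{-a-1/2}\delta_j^a$.*

*Proof.* Since $g(0)=0$ and $s_k<0$ for $k\ne0$,
$$
|g_N(\theta)-g(\theta)|\le2\sum_{k\ge N}|s_k|=g_N(0)\le\min\{g_N(\theta),CN^{-\alpha}\}.
$$
Together with (2.3), this proves (a).

The index $m$ in (2.2) satisfies $m\ge\delta_i+\delta_j$ and $m>|i-j|$. The decay and monotonicity of $|s_k|$, together with (2.3), prove (b).

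For (c), let $S^{(n)}$ be the section of order $n$ and $\mathbf w^{(n)}=(S^{(n)})^{-1}\mathbf e_1$. The Duduchava–Roch formula [3] gives, in terms of rising factorials,
$$
w^{(n)}_j=\frac1{s_0}\,\frac{(1+a)_{n-1}}{(1+\alpha)_{n-1}}\,\frac{(a)_{j-1}}{(j-1)!}\,\frac{(1+a)_{n-j}}{(n-j)!}\asymp j^{a-1}\Big(\frac{n+1-j}{n}\Big)^a.\tag{3.2}
$$
The norm estimate follows because $a>1/2$.

Let $\mathbf v$ be $\mathbf w^{(n)}$ in reverse order. Bordering gives $(S^{(n)})^{-1}=\big((S^{(n-1)})^{-1}\oplus0\big)+\mathbf v\mathbf v^\top/v_n$. Therefore, for $i\le j$,
$$
(S^{-1})_{ij}\asymp(ij)^a\sum_{n=j}^N(n+1-i)^{a-1}(n+1-j)^{a-1}n^{-\alpha}.
$$
The sum is at most $\sum_{n\ge j}(n+1-j)^{\alpha-2}n^{-\alpha}\le C/j$. It is at least $cN^{-a-1}(N+1-j)^a$. Since $j(N+1-j)\ge N\delta_j/2$, we obtain
$$
c\,i^a\delta_j^a/N\le(S^{-1})_{ij}\le C\,i^aj^{a-1},\qquad i\le j.
$$
By symmetry and reflection we may assume $i=\delta_i\le\delta_j\le j$. Then (3.1) follows, since $a<1$.

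Finally, $\boldsymbol\psi=\lambda_{\min}(S)S^{-1}\boldsymbol\psi$. By (3.1) and the Cauchy–Schwarz inequality,
$$
\psi(i)\le CN^{-\alpha}\delta_i^a\sum_j\delta_j^{a-1}\psi(j)\le CN^{-a-1/2}\delta_i^a.
$$
As $\|\boldsymbol\psi\|=1$, this implies $\sum_j\delta_j^a\psi(j)\ge cN^{a+1/2}$. The lower bound in (3.1) now gives the lower bound in (d). ∎

Part (a) and the bounds $\eta_i\le C\min\{\eta,N^{\alpha_i}\}$ show that
$$
\lambda_{\min}(P)\asymp1,\qquad\chi:=\operatorname{cond}(P)\asymp1+\eta.\tag{3.3}
$$

The next lemma is a discrete Hardy inequality.

**Lemma 3.2.** *For $0\le s<3/(2\alpha)$, the matrix $Y_s=X^{-\alpha s}\tau^{-s}$ satisfies $\|Y_s\|\le C$.*

*Proof.* The case $s=0$ is trivial, so let $\beta=\alpha s\in(0,3/2)$. By Lemma 3.1(a), it suffices to bound $X^{-\beta}F\operatorname{diag}(\theta_l^{-\beta})$.

Group the rows by $2^m\le\delta_j<2^{m+1}$ and the columns by $2^{-n-1}<\theta_l/\pi\le2^{-n}$. The $(m,n)$ block of $F$ has norm at most $1$. It has $\mathcal O(2^m)$ rows and $\mathcal O(N2^{-n})$ columns, and $|F_{jl}|\le CN^{-1/2}\delta_j\theta_l$. Its Frobenius norm is therefore at most $C2^{3(m-n)/2}$. The weighted block has norm at most
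$$
C2^{-\beta(m-n)}\min\{1,2^{3(m-n)/2}\}.
$$
This is summable over $m-n\in\mathbb Z$, so summing over block diagonals proves the claim. ∎

**Lemma 3.3.** *Let $0\le\sigma\le1$.*

(a) *If $|\sigma-\frac12|<\frac{3-\alpha}{2\alpha}$, then $\|\tau^{\sigma-1}S\tau^{-\sigma}\|\le C$.*

(b) *If $|\sigma-\frac12|<\frac1{2\alpha}$, then $\|\tau^\sigma S_\vartheta^{-1}\tau^{1-\sigma}\|\le C$ uniformly for $0\le\vartheta\le1$.*

*Proof.* Put $m_{ij}=\min\{\delta_i/\delta_j,\delta_j/\delta_i\}$. By Schur's test with the vector $(\delta_j^{-1/2})$, a matrix with entries bounded by $C(\delta_i\delta_j)^{-1/2}m_{ij}^\varepsilon$, for a fixed $\varepsilon>0$, has bounded norm. Let $\beta=\alpha|\sigma-\frac12|\le a$ and
$$
\hat K=X^{\alpha(1-\sigma)}KX^{\alpha\sigma},\qquad\hat G=X^{-\alpha\sigma}S_\vartheta^{-1}X^{-\alpha(1-\sigma)}.
$$
By Lemma 3.1(b), the test applies to $\hat K$ with $\varepsilon=a+\frac12-\beta$. In case (a), Lemma 3.2 applies to both $\sigma$ and $1-\sigma$. The identity
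$$
\tau^{\sigma-1}S\tau^{-\sigma}=I-Y_{1-\sigma}^\top\hat KY_\sigma
$$
then proves (a).

In case (b) we have $\beta<\frac12$. Since $0\le S_\vartheta^{-1}\le S^{-1}$, (3.1) shows that the test applies to $\hat G$ with $\varepsilon=\frac12-\beta$. Two applications of the resolvent identity give
$$
\tau^\sigma S_\vartheta^{-1}\tau^{1-\sigma}=I+Y_{1-\sigma}^\top\big(\vartheta\hat K+\vartheta^2\hat K\hat G\hat K\big)Y_\sigma,
$$
and every factor is bounded. ∎

We return to $d$ dimensions. The conditions of Lemma 3.3 for the largest order $\alpha$ imply those for every $\alpha_i$.

**Lemma 3.4.** *Let $0\le\sigma\le1$.*

(a) *If $|\sigma-\frac12|<\frac{3-\alpha}{2\alpha}$, then $\|P^{\sigma-1}\eta_iS_iP^{-\sigma}\|\le C$ for each $i$, and $\|M_\sigma\|\le C$.*

(b) *If $|\sigma-\frac12|<t_*$, then $\|(M_\sigma+\xi I)^{-1}\|\le C$ uniformly for $\xi\ge0$.*

*Proof.* The matrices $P$ and $\tau_i$ commute, and $P\succeq\eta_i\tau_i$. Thus Lemma 3.3(a) gives the first bound in (a). The second follows because $B_i$ commutes with $P$ and $P\succeq cI$.

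For (b), put $\vartheta=1/(1+\xi)$ and $A_\vartheta=\vartheta A+(1-\vartheta)P$. It suffices to bound $P^\sigma A_\vartheta^{-1}P^{1-\sigma}$.

*Step 1: one direction.* Let $\hat S_i=B_i^{-1/2}(\tau_i-\vartheta K_i)B_i^{-1/2}$, so that $\frac12\tau_i\preceq\hat S_i\preceq\frac94\tau_i$. We claim that
$$
\tau_i^{2s}\preceq C\hat S_i^{2s}\qquad\text{for }0<s<\tfrac12+t_*.\tag{3.4}
$$
For $s\le\frac12$ this is the Löwner–Heinz inequality. For $s>\frac12$, write
$$
\tau_i^s\hat S_i^{-s}=\big(\tau_i^s\hat S_i^{-1}\tau_i^{1-s}\big)\big(\tau_i^{s-1}\hat S_i^{1-s}\big).
$$
The first factor is bounded by Lemma 3.3(b), since $B_i$ commutes with $\tau_i$. The second is bounded by the Löwner–Heinz inequality. This proves (3.4).

*Step 2: constant coefficient.* Let $\hat A=\bar eI+\sum_i\eta_i\hat S_i$. The summands of $\hat A$ commute with one another, and so do those of $P$. Hence, for $s\in\{\sigma,1-\sigma\}$,
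$$
P^{2s}\preceq C\Big(\bar e^{2s}I+\sum_i(\eta_i\tau_i)^{2s}\Big)\preceq C\Big(\bar e^{2s}I+\sum_i(\eta_i\hat S_i)^{2s}\Big)\preceq C\hat A^{2s}.
$$
It follows that $P^\sigma\hat A^{-1}P^{1-\sigma}=(P^\sigma\hat A^{-\sigma})(\hat A^{\sigma-1}P^{1-\sigma})$ is bounded. The same holds with $A'=B^{-1/2}\hat AB^{1/2}$ in place of $\hat A$.

*Step 3: variable coefficient.* We have $A_\vartheta=A'+V$ with $V=\vartheta(E-\bar eI)$. By (2.5), $\|P^{1/2}A_\vartheta^{-1}P^{1/2}\|\le(1-q)^{-1}$. For $\sigma\ge\frac12$,
$$
P^\sigma A_\vartheta^{-1}P^{1-\sigma}=P^\sigma A'^{-1}P^{1-\sigma}-(P^\sigma A'^{-1})\,V\,(A_\vartheta^{-1}P^{1-\sigma}).
$$
Both factors in parentheses are bounded, because $P\succeq cI$ and $0\le1-\sigma\le\frac12$. For $\sigma<\frac12$, use $A_\vartheta^{-1}=A'^{-1}-A_\vartheta^{-1}VA'^{-1}$ in the same way. ∎

**Theorem 3.5.** *If $|\sigma-\frac12|<\frac1{2\alpha}$, there are $C$ and $\zeta\in(0,1)$, independent of $N$ and $\Delta t$, such that*
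$$
\rho_k(M_\sigma)\le\min_{p\in\mathcal P_k}\|p(M_\sigma)\|\le C\zeta^k\qquad\text{for all }k\ge0.
$$

*Proof.* Let $C_0\ge1$ bound the norms in Lemma 3.4, and put
$$
\Sigma=\big\{z\in\mathbb C:\ |z|\le C_0+1,\ \operatorname{dist}(z,(-\infty,0])\ge1/(2C_0)\big\}.
$$
By Neumann series, the resolvent of $M_\sigma$ exists and has norm at most $2C_0$ outside the interior of $\Sigma$. The set $\Sigma$ is compact, has connected complement, and does not contain $0$.

Runge's theorem, applied to $1/z$, gives a polynomial $p_0$ with $p_0(0)=1$ and $|p_0|\le\frac12$ on $\Sigma$. By the symmetry of $\Sigma$ we may take it real. Cauchy's formula on $\partial\Sigma$ gives $\|p_0(M_\sigma)^j\|\le C2^{-j}$. Take $j=\lfloor k/\deg p_0\rfloor$. ∎

## 4. Stagnation beyond the threshold

We first show that both one-sided matrices have a small singular value.

**Lemma 4.1.** *For sufficiently large $\eta$, $\min\{\|M_0^{-1}\|,\|M_1^{-1}\|\}\ge c\,\eta^{1/2-t_*}$.*

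*Proof.* We first work in direction 1 and omit its index. Let $n=\min\{N,\lfloor\eta^{1/\alpha}\rfloor\}\asymp\eta^{1/\alpha}$ and $\mathbf v=(S+\eta^{-1}I)^{-1}\mathbf e_1\ge0$. Comparison with the principal submatrix, the bound $S^{(n)}\succeq c\eta^{-1}I$, and Lemma 3.1(c) give
$$
\|\mathbf v\|\ge\|(S^{(n)}+\eta^{-1}I)^{-1}\mathbf e_1\|\ge c\|\mathbf w^{(n)}\|\ge c\,\eta^{1/2-t_*}.
$$
The vector $\mathbf u=(S+\eta^{-1}I)^{-1}\mathbf v/\|\mathbf v\|$ is nonnegative. It satisfies $u_1=\|\mathbf v\|$, $\|S\mathbf u\|\le1$ and $\|\mathbf u\|\le\eta$. Since $K\ge0$ and $K_{11}=|s_2|$,
$$
\|\tau\mathbf u\|\ge(K\mathbf u)_1-1\ge|s_2|\,\|\mathbf v\|-1.
$$

Let $\boldsymbol\psi_i$ be the eigenvector of Lemma 3.1(d) for the order $\alpha_i$. Put $\boldsymbol\Psi'=\boldsymbol\psi_d\otimes\cdots\otimes\boldsymbol\psi_2$, with $\boldsymbol\Psi'=1$ if $d=1$, and let $\mathbf U=\boldsymbol\Psi'\otimes\mathbf u$. As $\eta_i\lambda_{\min}(S_i)\le C$, we have $\|\eta_iS_i\mathbf U\|\le C\eta$ for all $i$. Hence $\|A\mathbf U\|\le C\eta$. Also $\|A^\top B\mathbf U\|\le C\eta$, because $B_i^{-1}B$ commutes with $S_i$.

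On the other hand, $\|P\mathbf U\|$ and $\|PB\mathbf U\|$ are at least $c\eta\|\tau\mathbf u\|$. This gives the stated bound for $\|PA^{-1}\|=\|M_1^{-1}\|$ and for $\|PA^{-\top}\|=\|M_0^{-1}\|$. ∎

A small singular value alone need not delay GMRES, since a polynomial with large coefficients may remove its effect. The next lemma excludes such polynomials. It uses Jensen's inequality and Mahler's coefficient bound [14].

**Lemma 4.2.** *Let $|\cdot|_-\le|\cdot|_+\le\Lambda|\cdot|_-$ be norms on $\mathbb C^n$. Let $M$ be invertible, let $\ell$ be a linear functional, and suppose that, for some $L\ge1$ and all $\mathbf v$,*
$$
|M\mathbf v|_+\le L|\mathbf v|_+,\qquad|M^{-1}\mathbf v|_-\le L|\mathbf v|_-,\qquad|\ell(M\mathbf v)|\le|\mathbf v|_+.
$$
*If $p\in\mathcal P_k$, $\mathbf r=p(M)\mathbf r_0$, $|\mathbf r_0|_+\le1$ and $|\mathbf r|_-\le1$, then*
$$
|\ell(\mathbf r)|\ge|\ell(\mathbf r_0)|-4(2L)^{2k}\sqrt\Lambda.
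$$

*Proof.* We may assume $k\ge1$. Write $p(z)=\sum_jp_jz^j$, and put
$$
\|p\|_1=\sum_j|p_j|,\qquad\mu=|\ell(\mathbf r_0)|,\qquad Z=2(2L)^{2k}.
$$
There is nothing to prove unless $\mu>2Z\sqrt\Lambda$, so assume this.

The function $\phi(z)=\ell\big(M(M-zI)^{-1}\mathbf r_0\big)$ is analytic for $|z|<1/L$, and $|\phi(0)|=\mu$. From
$$
(M-zI)^{-1}\big(p(M)-p(z)I\big)=\sum_{j\ge1}p_j\sum_{l=0}^{j-1}z^lM^{j-1-l}
$$
we obtain, for $|z|\le1/(2L)$,
$$
\big|p(z)\phi(z)-\ell\big(M(M-zI)^{-1}\mathbf r\big)\big|\le2L^k\|p\|_1.\tag{4.1}
$$
For the same $z$, a Neumann series in $|\cdot|_-$ gives $|(M-zI)^{-1}\mathbf r|_+\le2L\Lambda$. Hence $|p\phi|\le2L^k(\Lambda+\|p\|_1)$ on the circle $|z|=1/(2L)$.

Let $\mathfrak m(\cdot)$ be the geometric mean of the modulus on this circle. It is multiplicative, and Jensen's inequality gives $\mu\le\mathfrak m(\phi)$. Mahler's bound $|p_j|(2L)^{-j}\le\binom kj\mathfrak m(p)$ gives $\|p\|_1\le(4L)^k\mathfrak m(p)$. Therefore
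$$
\mu\|p\|_1\le(4L)^k\,\mathfrak m(p\phi)\le Z(\Lambda+\|p\|_1).
$$
Since $\mu-Z\ge Z\sqrt\Lambda$, it follows that $\|p\|_1\le\sqrt\Lambda$. Now take $z=0$ in (4.1). ∎

**Theorem 4.3.** *Let $0\le\sigma\le1$ and $t=|\sigma-\frac12|$.*

(a) *If $t>\frac1{2\alpha}$, there are $c,C>0$ such that, for $\eta\ge2$,*
$$
\rho_k(M_\sigma)\ge1-C\eta^{-c}\qquad\text{for all }k\le c\log\eta.
$$
*For every fixed tolerance $\epsilon\in(0,1)$, the least $k$ with $\rho_k(M_\sigma)\le\epsilon$ is $\Theta(\log\eta)$ as $\eta\to\infty$. This applies in particular to $\sigma=0$ and $\sigma=1$.*

(b) *If $t=\frac1{2\alpha}$, then on any sequence of meshes with $\eta\to\infty$ there is no uniform bound $\rho_k(M_\sigma)\le C\zeta^k$ with $\zeta<1$.*

*Proof.* We may assume that $\eta$ is large, so that $\chi\asymp\eta$ by (3.3). Put
$$
W=\begin{cases}P/\lambda_{\min}(P),&\sigma>\frac12,\\\lambda_{\max}(P)P^{-1},&\sigma<\frac12,\end{cases}\qquad R_s=W^sM_{1/2}W^{-s}.
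$$
Then $I\preceq W\preceq\chi I$ and $R_s=M_{1/2\pm s}$, with the sign of $\sigma-\frac12$. In particular, $R_t=M_\sigma$.

(a) Since $\alpha<2$, we can fix $\gamma>0$ such that $t_1=t_*+\gamma$ satisfies $t_1\le t$ and $t_1<\frac{3-\alpha}{2\alpha}$. Let $t_0=t_*-\gamma/2>0$, and define
$$
|\mathbf v|_+=\|W^{t_1-t}\mathbf v\|,\qquad|\mathbf v|_-=\|W^{t_0-t}\mathbf v\|,\qquad\Lambda=\chi^{3\gamma/2}.
$$
Both norms are at most $\|\mathbf v\|$. The operator norms $|R_t|_+=\|R_{t_1}\|$ and $|R_t^{-1}|_-=\|R_{t_0}^{-1}\|$ are bounded by a constant $L\geq1$, by Lemma 3.4.

Let $\mu=\|W^{t_1-t}R_t^{-1}\|$. Since
$$
R_{1/2}^{-1}=W^{1/2-t_1}\big(W^{t_1-t}R_t^{-1}\big)W^{t-1/2},
$$
Lemma 4.1 gives $c\chi^{1/2-t_*}\le\chi^{1/2-t_1}\mu$. Thus $\mu\ge c\chi^\gamma$.

Choose real unit vectors $\mathbf x,\mathbf r_0$ such that the functional $\ell(\mathbf v)=\mathbf x^\top W^{t_1-t}R_t^{-1}\mathbf v$ satisfies $\ell(\mathbf r_0)=\mu$. Then $|\ell(R_t\mathbf v)|\le|\mathbf v|_+$ and $|\ell(\mathbf v)|\le\mu\|\mathbf v\|$. The GMRES residual $\mathbf r_k$ has norm at most $1$, so Lemma 4.2 gives
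$$
\|\mathbf r_k\|\ge1-\frac{4(2L)^{2k}\sqrt\Lambda}{\mu}\ge1-C(2L)^{2k}\chi^{-\gamma/4}.\tag{4.2}
$$
Restricting $k$ by $(2L)^{2k}\le\chi^{\gamma/8}$ proves the lower bound.

For the upper bound, $\|p(R_t)\|\le\chi^t\|p(M_{1/2})\|$. Theorem 3.5 therefore gives $\rho_k(M_\sigma)\le C\chi^t\zeta^k$.

(b) Fix $t_1=t_*+\gamma$ with $t_*<t_1<\min\{\frac12,\frac{3-\alpha}{2\alpha}\}$. Take the norms and the objects $\mu,\ell,\mathbf r_0$ constructed in (a) for $t=t_1$.

Run GMRES for $R_{t_*}$ from $\tilde{\mathbf r}_0=W^{-\gamma}\mathbf r_0$. Its $k$th residual is $\tilde{\mathbf r}_k=W^{-\gamma}\mathbf r$, where $\mathbf r=p(R_{t_1})\mathbf r_0$ and $p\in\mathcal P_k$. Moreover, $|\mathbf r|_-\le\|\tilde{\mathbf r}_k\|\le\|\tilde{\mathbf r}_0\|\le1$. By Lemma 4.2 there is $c_0>0$ such that $|\ell(\mathbf r)|\ge\mu/2\ge c\chi^\gamma$ for $k=\lfloor c_0\log\chi\rfloor$ and large $\chi$.

For every $\varepsilon\in(0,t_*)$, Lemma 3.4(b) also gives
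$$
|\ell(\mathbf r)|\le\|R_{t_1}^{-1}\mathbf r\|=\|W^{\gamma+\varepsilon}R_{t_*-\varepsilon}^{-1}W^{-\varepsilon}\tilde{\mathbf r}_k\|\le C_\varepsilon\chi^{\gamma+\varepsilon}\|\tilde{\mathbf r}_k\|.
$$
Hence $\rho_k(M_\sigma)\ge c_\varepsilon\chi^{-\varepsilon}$ at this $k$. Since $c_0$ does not depend on $\varepsilon$, we may take $\varepsilon<c_0\log(1/\zeta)$. This contradicts any bound $C\zeta^k$. ∎

The obstruction does not depend on the particular choice of the eigenvalues of $P$.

**Corollary 4.4.** *Let $Q$ be any real nonsingular matrix diagonalized by the $d$-dimensional sine transform, and let $\varkappa=\operatorname{cond}(PQ^{-1})$. For $\eta\ge2$ and all $k$,*
$$
\min\{\rho_k(Q^{-1}A),\rho_k(AQ^{-1})\}\ge1-C(C\varkappa)^{2k}\eta^{-c},
$$
*with $c,C$ independent of $Q$.*

*Proof.* GMRES is invariant under scaling, so assume that $G=PQ^{-1}$ has norm $1$. Then $\|G^{-1}\|=\varkappa$, $Q^{-1}A=GM_0$ and $AQ^{-1}=M_1G$. Since $G$ commutes with $W$, the proof of (4.2) applies with $L\varkappa$ in place of $L$. Multiplication by $G^{-1}$ does not decrease $\mu$. ∎

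We next show that the true residual stalls for ordinary data. **In Lemma 4.5, Theorem 4.6 and Corollary 4.7, $\Delta t$ is fixed and constants may depend on it.** Thus $\eta_i\asymp N^{\alpha_i}$. Define
$$
A_I=E+\sum_i\eta_iS_i,\qquad\mathbf h=\boldsymbol\Psi'\otimes(\mathbf e_1+\mathbf e_N),\qquad\mathbf z=A_I^{-1}\mathbf h,\qquad\mathbf y=\mathbf z/\|\mathbf z\|.\tag{4.3}
$$
The matrix $A_I$ is Stieltjes, and $\mathbf z$ is its response to a load next to two opposite faces.

**Lemma 4.5.** *We have $\|\mathbf z\|\asymp\eta^{-1/2-t_*}$ and $\mathbf y\ge c\,\boldsymbol\psi_d\otimes\cdots\otimes\boldsymbol\psi_1$.*

*Proof.* Let $S$ be the $N\times N$ matrix of order $\alpha$. Comparison of $A_I$ with $\sum_i\eta_iS_i$ gives
$$
\|\mathbf z\|\le2\eta^{-1}\|S^{-1}\mathbf e_1\|\le CN^{-a-1/2}.
$$
Comparison with $\hat eI+\sum_i\eta_iS_i$ gives $\mathbf z\ge\boldsymbol\Psi'\otimes\mathbf v$, where $\mathbf v=(\lambda I+\eta S)^{-1}\mathbf e_1\geq0$ and $0\le\lambda\le C$. By Lemma 3.1(d),
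$$
\boldsymbol\psi_1^\top\mathbf v=\frac{\psi_1(1)}{\lambda+\eta\lambda_{\min}(S)}\ge cN^{-a-1/2}.
$$
Hence $\mathbf 1^\top\mathbf v\ge cN^{-a}$, where $\mathbf 1$ is the vector of ones.

By (2.1), $S'=S+c_1N^{-1-\alpha}\mathbf 1\mathbf 1^\top$ is Stieltjes for a small constant $c_1>0$. Moreover,
$$
(\lambda I+\eta S')\mathbf v\ge cN^{-a-1}\mathbf 1,\qquad(\lambda I+\eta S')\boldsymbol\psi_1\le CN^{-1/2}\mathbf 1.
$$
Applying the nonnegative inverse gives $\mathbf v\ge cN^{-a-1/2}\boldsymbol\psi_1$. Both assertions follow, because $N^{-a-1/2}\asymp\eta^{-1/2-t_*}$. ∎

Let $\mathbf r_0=\mathbf b-A\mathbf u_0$. For every $\sigma$, the approximate solution produced by GMRES lies in $\mathbf u_0+\mathcal K_k(P^{-1}A,P^{-1}\mathbf r_0)$, where $\mathcal K_k$ denotes the Krylov subspace. The same is true of preconditioned CG and MINRES when $A$ is symmetric.

**Theorem 4.6.** *Let $\Delta t$ be fixed. There are $c,C>0$ such that, for every $\mathbf r_0$, every $k\le c\log N$ and every $\mathbf u_k\in\mathbf u_0+\mathcal K_k(P^{-1}A,P^{-1}\mathbf r_0)$,*
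$$
\|\mathbf b-A\mathbf u_k\|\ge|\mathbf y^\top\mathbf r_0|-CN^{-c}\|\mathbf r_0\|.
$$

*Proof.* The residual is $\mathbf r=p(M_1)\mathbf r_0$ with $p\in\mathcal P_k$. We may assume that $N$ is large and that $\|\mathbf r\|\le\|\mathbf r_0\|=1$. Fix $t_1=t_*+\gamma$ as in the proof of Theorem 4.3(b). Let $t_0=t_*-\varepsilon>0$, with $\varepsilon>0$ to be chosen. We estimate
$$
\omega=\|P^{-1/2-t_1}A^\top\mathbf y\|,\qquad\text{using}\qquad A^\top\mathbf z=\mathbf h+\sum_i\eta_iS_i(B_i^{-1}-I)\mathbf z.
$$

Since $\delta_1=\delta_N=1$ and $P\succeq\eta\tau_1$, Lemma 3.2 gives
$$
\|P^{-s}\mathbf h\|\le C\eta^{-s},\qquad0\le s<3/(2\alpha).\tag{4.4}
$$
The eigenvalues of $B_i^{-1}-I$ are $\mathcal O(\theta_l^2)$. Hence, as an inequality between commuting matrices,
$$
0\preceq B_i^{-1}-I\preceq C\tau_i^{t_1-t_0}\preceq C(P/\eta_i)^{t_1-t_0}.
$$
Lemma 3.4(b) for the variant $B_i=I$ gives $\|P^{1/2-t_0}A_I^{-1}P^{1/2+t_0}\|\le C$, since the preconditioners of the two variants commute and are spectrally equivalent. Combining these bounds with Lemma 3.4(a) and (4.4), we get
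$$
\|P^{-1/2-t_1}\eta_iS_i(B_i^{-1}-I)\mathbf z\|\le C\eta_i^{-\gamma}\|P^{1/2-t_0}\mathbf z\|\le C\eta_i^{-\gamma}\eta^{-1/2-t_0}.
$$
Now $\eta_i\ge c\eta^{1/\alpha}$. Using (4.4) for the term $\mathbf h$ and dividing by $\|\mathbf z\|$, we obtain $\omega\le C\eta^{\varepsilon-\gamma/\alpha}$.

Let $W=P/\lambda_{\min}(P)$, and put
$$
|\mathbf v|_+=\|W^{t_1-1/2}\mathbf v\|,\qquad|\mathbf v|_-=\|W^{t_0-1/2}\mathbf v\|,\qquad\Lambda=\chi^{\gamma+\varepsilon}.
$$
Lemma 3.4 bounds $|M_1|_+$ and $|M_1^{-1}|_-$ by a constant $L\geq1$. Also $|\mathbf y^\top M_1\mathbf v|\le C_1\omega|\mathbf v|_+$ for a constant $C_1$. Lemma 4.2, with $\ell(\mathbf v)=\mathbf y^\top\mathbf v/(C_1\omega)$, gives
$$
\|\mathbf r\|\ge|\mathbf y^\top\mathbf r|\ge|\mathbf y^\top\mathbf r_0|-C(2L)^{2k}\,\eta^{\frac32\varepsilon-\gamma(\frac1\alpha-\frac12)}.
$$
Because $\alpha<2$, the exponent is negative for small $\varepsilon$. Fix such an $\varepsilon$, and then take $k\le c\log N$ with $c$ small. ∎

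**Corollary 4.7.** *Let $\Delta t$ be fixed, and let $\varphi\in C(\bar\Omega)$ be nonnegative and not identically zero. Suppose that $\mathbf r_0$ is the vector of grid values of $\varphi$, up to a perturbation of relative norm $o(1)$. Then there is $c_\varphi>0$ such that, for large $N$, all iterates in Theorem 4.6 satisfy $\|\mathbf b-A\mathbf u_k\|\ge c_\varphi\|\mathbf r_0\|$. Right preconditioned GMRES needs $\Theta(\log N)$ steps for every fixed tolerance in $(0,c_\varphi)$.*

*Proof.* By Lemmas 4.5 and 3.1(d), $\mathbf y$ is nonnegative, and its entries are at least $cN^{-d/2}$ on any fixed compact subset of $\Omega$. Thus $\mathbf y^\top\mathbf r_0/\|\mathbf r_0\|$ has a positive lower limit. Apply Theorem 4.6 and the upper bound in Theorem 4.3(a). ∎

The corollary applies to the first time step for (1.1) with zero initial value, zero initial guess, and a continuous source $f(\cdot,\Delta t/2)\ge0$ that is not identically zero. Indeed, the boundary terms in the compact right-hand side have relative norm $\mathcal O(N^{-1/2})$.

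**Example 4.8.** Consider the steady one-dimensional system $S\mathbf u=\mathbf 1$, preconditioned by $\tau$, with $\mathbf u_0=0$ (see Remark 2.1). By (3.2), the step function with values $\sqrt N\,y_j$ converges in $L^2(0,1)$ to a multiple of $(x(1-x))^{a-1}$. For any choice of $k\le c\log N$ and of the Krylov iterates, Theorem 4.6 gives
$$
\liminf_{N\to\infty}\frac{\|\mathbf 1-S\mathbf u_k\|}{\|\mathbf 1\|}\ge\frac{\Gamma(\alpha/2)^2\sqrt{\Gamma(2\alpha-2)}}{\Gamma(\alpha)\Gamma(\alpha-1)}.
$$
For $\alpha=3/2$ the right side exceeds $0.95$. Asymptotically, the true residual therefore falls by less than five percent during these steps, although all eigenvalues of $\tau^{-1}S$ lie in $(1/2,3/2)$.

**Remark 4.9.** These results are consistent with the theorems of [22]. For the left preconditioned residuals, the comparison proved there gives $\|\mathbf r_k\|\le C\zeta^k\|P^{1/2}\mathbf r_0\|$. This is a uniform relative bound when $\|P^{1/2}\mathbf r_0\|\le C\|\mathbf r_0\|$. Theorem 4.3 shows that some restriction on $\mathbf r_0$ is necessary. The experiments in [22] have $\Delta t\le h_i^2$, so $\eta$ is bounded there. Our lower bounds concern residuals: the error of the two-sided method still decays at a uniform rate in the norm $\|P^{1/2}\cdot\|$.

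## 5. A boundary-corrected sine transform preconditioner

We now remove the logarithm for the system (2.4), with $\check e>0$, by leaving the τ algebra. The additional iterations are carried out on a compressed representation of the boundary correction. The construction combines three known ideas: capacitance matrices [5], the low numerical rank of off-diagonal blocks of fractional difference matrices [16], and exponential sums for Kronecker sums [4, 9].

Put $K^\sharp=D^a-S$ in one dimension. Split each half of $\{1,\dots,N\}$ into the intervals on which $2^l\le\delta_j<2^{l+1}$. Let the columns of $Z$ be an orthonormal basis, chosen interval by interval, of the vectors that are polynomials of degree less than $m$ on each interval. Then $Z$ has $\nu=\mathcal O(m\log N)$ columns and at most $m$ nonzero entries in each row.

**Lemma 5.1.** *We have $0\preceq K^\sharp\preceq\frac34D^a$ and $\|K^\sharp-ZZ^\top K^\sharp ZZ^\top\|\le CN3^{-m}$.*

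*Proof.* The matrices $D$ and $S$ are compressions of the Laurent operator with symbol $2-2\cos\theta$ and of its $a$th power, respectively. Hansen's inequality for operator monotone functions [11] therefore gives $S\preceq D^a$; see also [23]. By (2.3) and Lemma 3.1(a), $S\succeq\frac12\tau\succeq\frac14D^a$. This proves the first assertion.

Odd periodic extension gives
$$
K^\sharp_{ij}=\sum_{n\ne0}s_{i-j+2n(N+1)}-\sum_{n\in\mathbb Z}s_{i+j+2n(N+1)}.
$$
For fixed $j$, each term has the form $\pm s_{i+b}$ or $\pm s_{N+1-i+b}$ with an integer $b\ge1$. Each $b$ occurs at most once in each form. By (2.1), $z\mapsto s_{z+b}$ is analytic and bounded by $|s_b|$ for $\operatorname{Re}z>0$. Every column of $K^\sharp$ thus samples a function that is analytic and bounded by $C$ in the strip $0<\operatorname{Re}z<N+1$.

The half-length of each interval is at most one third of the distance from its midpoint to the boundary of this strip. Taylor expansion gives an entrywise error of at most $C3^{-m}$. Hence $\|(I-ZZ^\top)K^\sharp\|\le CN3^{-m}$, and the symmetry of $K^\sharp$ completes the proof. ∎

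**Theorem 5.2.** *For the matrices (2.4) with $\check e>0$, there is a matrix $\mathcal C$, given by (5.1) below and independent of the time level, such that*
$$
\max\{\|I-\mathcal CA\|,\|I-A\mathcal C\|\}\le\frac{\hat e}{\hat e+\check e}.
$$
*Consequently, $\rho_k(\mathcal CA)$ and $\rho_k(A\mathcal C)$ are at most $(\hat e/(\hat e+\check e))^k$ for all $N\geq3$ and $0<\Delta t\le T$. After a setup costing $N(\log N)^{\mathcal O(1)}$ operations, a product with $\mathcal C$ costs $\mathcal O(N^d\log N)$ operations.*

*Proof.* Put $T_i=\eta_iB_i^{-1}D_i^{\alpha_i/2}$ and
$$
P_\sharp=\bar eI+\sum_iT_i,\qquad H=\sum_i\eta_iB_i^{-1}K_i^\sharp,\qquad\bar A=P_\sharp-H=A-(E-\bar eI).
$$
By Lemma 5.1 and $\operatorname{cond}(B_i)\le\frac32$,
$$
|\mathbf u^*H\mathbf v|\le q_\sharp\sum_i\|T_i^{1/2}\mathbf u\|\,\|T_i^{1/2}\mathbf v\|,\qquad q_\sharp=\tfrac34\sqrt{\tfrac32}<0.92.
$$
Thus $H'=P_\sharp^{-1/2}HP_\sharp^{-1/2}$ has norm at most $q_\sharp$. Also $\operatorname{Re}\mathbf v^*\bar A\mathbf v\ge\bar e\|\mathbf v\|^2$, so $\|\bar A^{-1}\|\le1/\bar e$.

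*Construction.* Let $\varepsilon=N^{-C_1}$, with a constant $C_1$ to be chosen. Let $Z_i$ be $Z$ acting in direction $i$, and define
$$
\mathcal V=[Z_1,\dots,Z_d],\qquad\mathcal U=[U_1,\dots,U_d],\qquad U_i=\eta_iB_i^{-1}Z_i(Z_i^\top K_i^\sharp Z_i).
$$
By Lemma 5.1, $\|H-\mathcal U\mathcal V^\top\|\le\varepsilon$ for some $m=\mathcal O(\log N)$.

Explicit sums of $n$ exponentials approximate $1/x$ on $[1,\infty)$ with uniform error $C\exp(-c\sqrt n)$ [4]. After rescaling, we obtain $G=\sum_l\omega_l\exp(-\xi_lP_\sharp)$ with $\mathcal O(\log^2N)$ terms and $\|G-P_\sharp^{-1}\|\le\varepsilon$. Set
$$
\mathcal C=P_\sharp^{-1}+P_\sharp^{-1}\,\mathcal U\sum_{j=0}^{J-1}(\mathcal V^\top G\,\mathcal U)^j\,\mathcal V^\top P_\sharp^{-1}.\tag{5.1}
$$

*Accuracy.* Let $\tilde H=P_\sharp^{-1/2}\mathcal U\mathcal V^\top P_\sharp^{-1/2}$ and $\tilde G=P_\sharp^{1/2}GP_\sharp^{1/2}$. Then
$$
P_\sharp^{1/2}\mathcal CP_\sharp^{1/2}=I+\tilde H\sum_{j<J}(\tilde G\tilde H)^j,\qquad P_\sharp^{1/2}\bar A^{-1}P_\sharp^{1/2}=I+H'\sum_{j\ge0}H'^{\,j}.
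$$
Since $cI\preceq P_\sharp\preceq CN^2I$, we have $\|\tilde H-H'\|+\|\tilde G-I\|\le CN^2\varepsilon$. For large $C_1$ this implies $\|\tilde G\tilde H\|\le0.95$. Comparing the two series gives
$$
\|\mathcal C-\bar A^{-1}\|\le C(N^2\varepsilon+0.95^J).
$$
As $\|A\|\le CN^2$, we can choose $C_1$ and $J=\mathcal O(\log N)$ so that $\|A\|\,\|\mathcal C-\bar A^{-1}\|\le\check e/(\hat e+\check e)$. Both $\|I-\bar A^{-1}A\|$ and $\|I-A\bar A^{-1}\|$ are at most
$$
\|E-\bar eI\|/\bar e\le(\hat e-\check e)/(\hat e+\check e).
$$
Adding the two bounds proves the norm estimate. The polynomial $(1-z)^k$ gives the GMRES bound.

*Cost.* Formula (5.1) uses two products with $P_\sharp^{-1}$, one with $\mathcal V^\top$ and one with $\mathcal U$. Each costs $\mathcal O(N^d\log N)$, by the fast sine transform and the sparsity of $Z$. The remaining work is on vectors of length $dN^{d-1}\nu$, where $\nu=\mathcal O(\log^2N)$.

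Each $\exp(-\xi_lP_\sharp)$ is a Kronecker product of one-dimensional τ matrices. Hence each block $Z_i^\top\exp(-\xi_lP_\sharp)U_j$ is also a Kronecker product. If $i=j$, one factor is $\nu\times\nu$. If $i\ne j$, one factor is $\nu\times N$ and one is $N\times\nu$. All other factors are τ matrices, stored by their eigenvalues. The factors can be precomputed in $N(\log N)^{\mathcal O(1)}$ operations.

Applying the $\nu\times N$ factor first, a product with a block costs $N^{d-1}(\log N)^{\mathcal O(1)}$. The whole inner sum in (5.1) therefore costs $N^{d-1}(\log N)^{\mathcal O(1)}=\mathcal O(N^d)$. ∎

**Remark 5.3.** For fixed $\Delta t$ and the data of Corollary 4.7, reaching a small fixed tolerance in the true residual takes $\Theta(\log N)$ applications of $P^{-1}$, but only $\mathcal O(1)$ applications of $\mathcal C$. This comparison is asymptotic and assumes exact arithmetic. We have not run numerical experiments, and we do not claim that $\mathcal C$ is faster on grids of moderate size.

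## 6. Conclusions

For the quasi-compact discretization of (1.1), the splitting $P^{\sigma-1}AP^{-\sigma}$ gives a worst-case linear GMRES rate uniform in the mesh exactly when $|\sigma-\frac12|<\frac1{2\alpha}$. Both one-sided methods lie beyond this threshold and need $\Theta(\log(\Delta t/h^\alpha))$ steps in the worst case as the mesh ratio grows. For a fixed time step, the true residual shows the same delay on every fixed continuous, nonnegative, nonzero datum. A compressed boundary correction removes the delay at the same asymptotic cost per step.

We have not determined the leading constant of the logarithm, or the order of the iteration count at the two threshold values of $\sigma$. Lemma 4.2 uses no Toeplitz structure, so it may also apply to other preconditioners whose Euclidean and energy estimates differ, such as those in [6, 21].
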